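\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\paragraph}[runin]{\normalfont\normalsize\bfseries}{}{0em}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\optsim}{\mathrm{OPT}_{\mathrm{sim}}}
\newcommand{\optseq}{\mathrm{OPT}_{\mathrm{seq}}}

\title{Multi-Agent Contracts with an Understudy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-agent contract model of D\"utting, Ezra, Feldman, and Kesselheim, a principal selects a team and offers its members shares of the reward. We ask whether she can gain by also giving a share to an agent who is not meant to work. If the agents act simultaneously, she cannot. We study agents who act in turn and observe their predecessors, while the principal still observes only the outcome. For submodular rewards, such observation is known to be worthless when every paid agent works.

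We show that one paid but idle agent, an \emph{understudy}, can raise the principal's utility by a factor of $\Theta(n)$ with $n$ agents, which is the largest possible order. This happens in a unique subgame-perfect equilibrium, and for gross-substitutes rewards that are arbitrarily close to additive. We also determine the exact limit of the optimal utility in smooth large markets with strict substitutes and unequal productivities, at costs of order $1/(n\log n)$. In this regime the utility from simultaneous contracts vanishes.

These gains are hard to detect. For submodular rewards, estimating the utility that the principal can guarantee within a factor of $n/13$ requires exponentially many value and demand queries, whereas a factor of $n$ is easy. The simultaneous problem, by contrast, has a constant-factor approximation.
\end{abstract}

\section{Introduction}

A principal who sees only whether a joint project succeeded has to pay each team member enough to keep him from free-riding on the others \citep{Holmstrom82}. In a large team each member matters little, so these payments are large, and the principal may prefer to leave productive agents out. Deciding whom to include is a combinatorial problem \citep{BabaioffFNW12}.

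\citet{DEFK23} study this problem for complement-free reward functions, and give constant-factor approximations for submodular and XOS rewards. Their analysis starts from a simple rule. A member of the team receives a share equal to his cost divided by his marginal contribution, and everyone else receives nothing.

For submodular rewards, two results suggest that this rule is hard to improve on. First, letting the agents randomize or correlate their actions gains at most a constant factor \citep{DEFK25lifting}. Second, letting the agents act in turn and watch one another, which is very effective when efforts are complements, saves nothing when they are substitutes \citep{Winter10}.

The second result, however, concerns a principal who wants all agents to work. A principal who selects her team has other agents at her disposal, and their behavior after a deviation affects the incentives of the team. This leads to our question: \emph{can it pay to give a share of the reward to an agent who is not meant to work?} We show that it can, by a factor linear in the number of agents.

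\paragraph{Model -- Key ingredients}
There is a set $A$ of $n$ agents. Agent $i$ either works, at cost $c_i>0$, or shirks. If the set $S$ works, the expected reward is $f(S)$. A contract gives agent $i$ a share $\alpha_i$ of the reward whatever he did, and the principal keeps $(1-\sum_{i\in A}\alpha_i)f(S)$. With simultaneous actions her optimal utility is
\[
\optsim=\max_{S\subseteq A} g(S),\qquad\text{where}\qquad g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{f(i\mid S\setminus\{i\})}\Big)f(S)
\]
and $f(i\mid X)=f(X\cup\{i\})-f(X)$.

We change only the timing. In a \emph{sequential contract} the principal also fixes an order, and each agent sees the actions of those before him. There are no reports, and the principal learns nothing beyond the outcome. We write $\optseq$ for the supremum of the utilities that she can guarantee in all subgame-perfect equilibria. Equivalently, one may assume that an indifferent agent works (Proposition~\ref{prop:unique}). An \emph{understudy} is an agent who has a positive share but shirks on the equilibrium path.

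\subsection{Our Contribution}

For subadditive rewards, $\optsim\le\optseq\le n\cdot\optsim$. For submodular rewards, a sequential contract without an understudy earns at most $\optsim$ (Proposition~\ref{prop:basic}). Our first result is that one understudy attains the upper bound up to a constant.

\begin{mainresult}[Theorem~\ref{thm:gap}]
For every $n\ge4$ there are costs and an additive function $a$ such that every strictly submodular $f$ sufficiently close to $a$ satisfies $\optseq>\frac{n-1}{4}\cdot\optsim$. One understudy suffices. The function $f$ can be chosen to be OXS, and hence gross substitutes.
\end{mainresult}

For $a$ itself there is no gain, so the ratio jumps from $1$ to $\Theta(n)$ under an arbitrarily small amount of substitution. The result also covers the OR technology, in which the project succeeds if at least one worker's independent attempt succeeds.

The gain does not require $f$ to be nearly additive. Consider a market with a fixed number of types and $N$ agents of each type. The reward is a smooth increasing function $\Phi$ of the fractions of each type that work, and $\Phi$ has strictly negative second partial derivatives. An agent of type $t$ has cost $\gamma_t/(N\ln N)$.

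\begin{mainresult}[Theorem~\ref{thm:large}]
In such a market, suppose that on a dense set of points the partial derivatives of $\Phi$ are not all equal. Then, as $N\to\infty$,
\[
\optsim\to0\qquad\text{and}\qquad \optseq\to\max_x\ \Phi(x)\Big(1-\min_t\frac{\gamma_t}{\partial_t\Phi(x)}\Big).
\]
\end{mainresult}

The limit is what the principal would earn if she could order all later agents to quit after any deviation. In this sense, substitutes become as cheap to motivate as complements. Some heterogeneity is necessary: with a single type, $\optseq=\optsim$ (Lemma~\ref{lem:symmetric}).

Our last result concerns computation. As in \citet{DEFK23}, a solution consists of a contract together with the team that it induces. A solution therefore yields an estimate of the optimal utility, and we show that even estimation is hard.

\begin{mainresult}[Theorems~\ref{thm:queries} and~\ref{thm:np}]
For submodular rewards, estimating $\optseq$ within a factor of $n/13$ requires $2^{\Omega(n)}$ value and demand queries, and is NP-hard if $f$ is given by a circuit. For OXS rewards, the same query bound holds for a factor of $\Omega(n/\log n)$.
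\end{mainresult}

The best contract that pays at most one agent is an $n$-approximation for all subadditive rewards. Thus the best ratio achievable with polynomially many queries is $\Theta(n)$ for submodular, XOS, and subadditive rewards alike. Table~\ref{tab:results} compares the two timings.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Approximating} & \textbf{Worst-case} & \textbf{Approximating}\\
\textbf{Rewards} & $\optsim$ & $\optseq/\optsim$ & $\optseq$\\ \hline
Additive & FPTAS & $1$ & FPTAS\\ \hline
OXS, gross substitutes & $\Theta(1)$ & $\Theta(n)$ & $\Omega(n/\log n)$, at most $n$\\ \hline
Submodular, XOS & $\Theta(1)$ & $\Theta(n)$ & $\Theta(n)$\\ \hline
Subadditive & $\Theta(\sqrt n)$ & $\Theta(n)$ & $\Theta(n)$\\ \hline
\end{tabular}
\caption{Approximation ratios with polynomially many value and demand queries, and the gain from sequential play. The results on approximating $\optsim$ are due to \citet{DEFK23} and, for the subadditive upper bound, \citet{EFMS26}.}
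\label{tab:results}
\end{table}

\subsection{Our Techniques}

An agent works if doing so raises the final reward by at least his \emph{threshold} $p_i=c_i/\alpha_i$. A high threshold is a cheap share. With simultaneous actions, the thresholds of the workers are at most their marginals, and so sum to at most $f(S)$ for XOS rewards. This is the source of the constraint $\sum_{i\in S}\sqrt{c_i}\le\sqrt{f(S)}$ on optimal teams in \citet{DEFK23}. To escape it, one agent's shirking must cause later agents to shirk. Submodularity seems to rule this out, because shirking makes the later agents more valuable.

\begin{example}[An understudy starts a cascade]
Agents $k,k-1,\dots,1,0$ move in this order, and each has cost $c$. Agent $0$ has weight $1$ and the others have weight $2$. Let $f(S)$ be the total weight of $S$ minus $\varepsilon\binom{|S|}{2}$, for a tiny $\varepsilon>0$. All numbers below are given up to terms that vanish with $\varepsilon$. With simultaneous actions, the team $\{1,\dots,k\}$ requires a total share of $kc/2$.

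The marginal of agent $0$ grows slightly with each absence. So we can set his threshold such that he works exactly when at least two agents have shirked. Give agent $1$ threshold $2$, so that he just agrees to work when all his predecessors did. If only agent $2$ has shirked, then agent $1$ knows that his own absence will be partly covered by agent $0$. His work now adds only $1$, and he shirks.

Consequently, a deviation by agent $2$ lowers the reward by $2+2-1=3$, and we can give him threshold $3$. This exceeds his weight, and he will refuse to work after any earlier deviation. The effect now accumulates, and agent $j\ge3$ can be given threshold $2j-3$. The total share, including that of the idle agent $0$, is $\frac c2\ln k+O(c)$.
\end{example}

\paragraph{A cascade lemma for submodular rewards}
Lemma~\ref{lem:cascade} extends this construction to general submodular functions. It needs an understudy whose marginal responds strictly to absences, however slightly, and two team members who are more productive than he is. One difficulty is that marginals may change substantially after many absences, so we cannot predict the play in distant subgames. We therefore run the cascade only among the last $J$ members, and analyze it only near the intended team. An earlier deviation then leads either to the cascade or to so many absences that monotonicity alone gives a large enough loss.

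\paragraph{Inapproximability results}
Since cascades start so easily, the main task is to find reward functions on which no order and no shares start one. Additive functions have this property, but they leave no room to hide anything: a submodular function that agrees with an additive one on the singletons and on $A$ is equal to it. We prove, by an invariant of backward induction, that budget-additive functions with integer weights also admit no cascade. The budget then lets us hide a small amount of substitution around one random team. The hidden modification only \emph{lowers} $f$, which keeps demand queries from finding it. Yet it raises the principal's utility by a factor of $\Omega(n)$.

\subsection{Related Work}

\paragraph{Peer observation in teams}
The closest work is by \citet{Winter06,Winter10}, who studies the cheapest success-contingent rewards that make all agents work when they observe their predecessors. Under complementarity, an agent is deterred by the credible threat that his successors will quit. Under substitution, observation does not reduce the cost. The idea of a shirking cascade is due to Winter, as are the arguments behind parts (b) and (d) of Proposition~\ref{prop:basic}. \citet{GershkovW15} likewise find that, under substitution, the principal's optimal monitoring does not depend on peer monitoring. \citet{BagP16} show that transparency can be harmful when efforts are continuous. Our contribution is to show that an idle agent makes cascades credible under strict substitution, and to determine the consequences. For games with fixed payoffs, \citet{PaesLemeST12} compare the efficiency of sequential and simultaneous play.

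\paragraph{Computational approaches to multi-agent contracts}
\citet{FSS26} improve the constants of \citet{DEFK23} for submodular rewards, and prove APX-hardness for OXS rewards. \citet{DLTW26} obtain a $2.311$-approximation for submodular rewards with value queries. They also study transparency, but in the sense of disclosing a state of the world. \citet{EFMS26} give an $O(\sqrt n)$-approximation for subadditive rewards. \citet{DEFK25lifting} show that, for XOS rewards, the best coarse correlated equilibrium earns $O(\optsim)$. Our first result shows that no such bound holds for sequential play. Time also enters the models of \citet{DFGK26} and \citet{FGRT26}, whose focus is a principal who makes her decisions step by step. Our principal commits to everything in advance.

\paragraph{Query lower bounds}
Hiding a random set below a truncation is a standard technique for submodular functions \citep{GoemansHIM09,SvitkinaF11}. \citet{DEFK23} also hide a single profitable team in their lower bound for subadditive rewards. In our setting the decoy function has to withstand every order and every pattern of off-path behavior.

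\subsection{Organization}

Section~\ref{sec:prelim} defines sequential contracts and collects their basic properties. Section~\ref{sec:gains} proves the cascade lemma and the first two main results. Section~\ref{sec:hard} proves the inapproximability results.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The multi-agent setting}
An instance consists of a set $A$ of $n$ agents, costs $c_i>0$, and a monotone reward function $f:2^A\to\reals_{\ge0}$ with $f(\emptyset)=0$. Dividing $f$ and all costs by the same number changes neither equilibria nor ratios, so we do not require $f\le1$. We set $g(S)=-\infty$ if some member of $S$ has marginal zero. For a vector $a$ we write $a(S)=\sum_{i\in S}a_i$, and we write $y^+=\max\{y,0\}$.

\paragraph{Classes of reward functions $f$}
The function $f$ is \emph{submodular} if $f(i\mid S)\ge f(i\mid S\cup\{j\})$ for all $S$ and all distinct $i,j\notin S$. It is \emph{strictly submodular} if all these inequalities are strict. It is \emph{OXS} if there is a bipartite graph between the agents and a set of slots, with non-negative edge weights, such that $f(S)$ is the maximum weight of a matching that uses only agents in $S$. It is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{subadditive} if $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. By \citet{LehmannLN06},
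\[
\text{additive}\subset\text{OXS}\subset\text{gross substitutes}\subset\text{submodular}\subset\text{XOS}\subset\text{subadditive}.
\]

\paragraph{Utility functions and equilibria}
A sequential contract $(\pi,\alpha)$ consists of an order $\pi$ of $A$ and shares $\alpha\in\reals^n_{\ge0}$. It defines a game of perfect information in which each agent moves once. If the final set of workers is $S$, agent $i$ obtains $\alpha_if(S)$, minus $c_i$ if $i\in S$.

Given the strategies of the later agents, the \emph{gain} of agent $i$ at a history is the final reward if he works minus the final reward if he shirks. His \emph{threshold} is $p_i=c_i/\alpha_i\in(0,\infty]$. We let an agent work if and only if his gain is at least his threshold. Backward induction then determines a subgame-perfect equilibrium. The set $S$ of workers on its path is the \emph{induced team}, and the \emph{utility} of the contract is $(1-\alpha(A))f(S)$. We define $\optseq$ as the supremum of this utility. An agent with share zero never works, so we may ignore histories in which he does.

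The following proposition shows that $\optseq$ is also the supremum of what the principal can guarantee in all subgame-perfect equilibria.

\begin{proposition}\label{prop:unique}
If $(\pi,\alpha)$ induces $S$, then for all sufficiently small $\varepsilon>0$ the contract $(\pi,(1+\varepsilon)\alpha)$ has a unique subgame-perfect equilibrium, and its set of workers is $S$.
\end{proposition}

\begin{proof}
There are finitely many histories. So for small $\varepsilon$, no agent $i$ with $\alpha_i>0$ has a gain in $[p_i/(1+\varepsilon),p_i)$ under $(\pi,\alpha)$. By backward induction, under the new shares every agent strictly prefers his old action at every history.
\end{proof}

We next record some basic bounds. Part (c) follows the comparison between welfare and single-agent contracts in \citet{DEFK25}.

\begin{proposition}\label{prop:basic}
Let $(\pi,\alpha)$ induce $S$, and let $S_{<i}$ be the set of members of $S$ who precede $i$.
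\begin{enumerate}[label=(\alph*)]
\item $\optseq\ge\optsim$.
\item For every $i\in S$ we have $\alpha_i\cdot(f(S)-f(S_{<i}))\ge c_i$.
\item If $f$ is subadditive, then $\optseq\le n\cdot\max_i(f(\{i\})-c_i)^+\le n\cdot\optsim$.
\item If $f$ is submodular and $\alpha_i=0$ for all $i\notin S$, then the utility of $(\pi,\alpha)$ is at most $g(S)$.
\item If $f$ is additive, then $\optseq=\optsim$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $X$ maximize $g$. Give each $i\in X$ the threshold $f(i\mid X\setminus\{i\})$, pay nobody else, and use any order. Suppose that all members of $X$ before $i\in X$ have worked. By backward induction, working leads to $X$. Shirking leads to a subset of $X\setminus\{i\}$. So $i$ works, and $X$ is induced.

For (b), if $i$ deviates from the path, the final set still contains $S_{<i}$. His gain is thus at most $f(S)-f(S_{<i})$.

For (c), part (b) gives $\alpha_if(S)\ge c_i$ for $i\in S$. The utility is therefore at most $f(S)-c(S)\le\sum_{i\in S}(f(\{i\})-c_i)$. If $f(\{i\})-c_i$ is positive, it equals $g(\{i\})$.

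For (d), we show by backward induction that every $i\in S$ works at every history. If the later members of $S$ do so, then the gain of $i$ is $f(i\mid X)$ for some $X\subseteq S\setminus\{i\}$, with $X=S\setminus\{i\}$ on the path. By submodularity his gain is smallest on the path, where he works. This completes the induction, and shows that $p_i\le f(i\mid S\setminus\{i\})$.

For (e), backward induction shows that the gain of agent $i$ is $f(\{i\})$ at every history, so that no action depends on the history. Hence $p_i\le f(\{i\})$ for $i\in S$, and the utility is at most $g(S)$.
\end{proof}

\paragraph{The contract design problem}
A \emph{$\beta$-approximation} is a triple $(\pi,\alpha,S)$ such that $(\pi,\alpha)$ induces $S$ and has utility at least $\optseq/\beta$. By Proposition~\ref{prop:basic}(c), for subadditive $f$ we obtain an $n$-approximation by paying at most one agent. A \emph{$\beta$-estimate} is a number in $[\optseq/\beta,\optseq]$. A $\beta$-approximation and the value $f(S)$ together give a $\beta$-estimate. Our lower bounds are for estimates. They do not address an algorithm that posts a contract without determining the team or the utility that results.

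\paragraph{Primitives for accessing $f$}
A \emph{value query} returns $f(S)$ for a given set $S$. A \emph{demand query} with prices $y\in\reals^n_{\ge0}$ returns a maximizer of $f(S)-y(S)$. Ties are broken according to a fixed order on the sets.

\begin{remark}[Equilibrium selection]
One could instead let the principal select her favorite pure subgame-perfect equilibrium. Parts (b) and (c) of Proposition~\ref{prop:basic} hold for every such equilibrium. Hence Theorems~\ref{thm:gap} and~\ref{thm:large} remain true under this convention. So does the OXS part of Theorem~\ref{thm:queries}, by the second assertion of Lemma~\ref{lem:symmetric}. Proposition~\ref{prop:basic}(e) and the two lower bounds with factor $n/13$ rely on our definition of $\optseq$.
\end{remark}

\section{Gains from an Understudy for Submodular Rewards}\label{sec:gains}

This section proves our two positive results. The first determines the worst-case ratio between $\optseq$ and $\optsim$ up to a constant, in view of Proposition~\ref{prop:basic}(c).

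\begin{theorem}\label{thm:gap}
For every $n\ge4$ there are costs, an additive function $a$, and $\varepsilon_0>0$ with the following property. If $f$ is a strictly submodular reward function with $\max_S|f(S)-a(S)|\le\varepsilon_0$, then some sequential contract with one understudy has utility greater than $\frac{n-1}{4}\cdot\optsim$. There are such functions $f$ that are OXS, and others that are scaled OR technologies.
\end{theorem}

For the second result, fix $d$ types, numbers $\gamma_1,\dots,\gamma_d>0$, and a twice continuously differentiable function $\Phi:[0,1]^d\to[0,1]$ with $\Phi(0)=0$. Assume that $\partial_t\Phi>0$ and $\partial_s\partial_t\Phi<0$ on $[0,1]^d$, for all $s$ and $t$. The \emph{$N$-th market} has $N$ agents of each type, and an agent of type $t$ has cost $\gamma_t/(N\ln N)$. The reward is $f(S)=\Phi(x(S))$, where $N\cdot x_t(S)$ is the number of agents of type $t$ in $S$. Let
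\[
\mu(x)=\min_t\frac{\gamma_t}{\partial_t\Phi(x)}.
\]

\begin{theorem}\label{thm:large}
Suppose that the points $x$ at which $\partial_1\Phi(x),\dots,\partial_d\Phi(x)$ are not all equal are dense in $[0,1]^d$. Then in the $N$-th market $\optsim=O(\ln N/N)$, while
\[
\lim_{N\to\infty}\optseq=\max_{x\in[0,1]^d}\Phi(x)(1-\mu(x)).
\]
The limit is attained by contracts with at most one understudy.
\end{theorem}

For instance, the theorem applies to the OR technology $\Phi(x)=1-\exp(-\sum_t\lambda_tx_t)$ whenever the numbers $\lambda_t>0$ are not all equal.

\subsection{A Cascade Lemma}

Both theorems rest on the following lemma. Agent $0$ is the understudy, $T$ is the team, and the cascade runs among the agents $1,\dots,J$.

\begin{lemma}\label{lem:cascade}
Let $f$ be submodular, let $U=\{0,1,\dots,k\}\subseteq A$, and let $T=U\setminus\{0\}$. Write $m_i=f(i\mid U\setminus\{i\})$ for $i\in U$. Let $3\le J\le k$ and $\rho\ge0$, and suppose that
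\begin{enumerate}[label=(\roman*)]
\item $f(0\mid T\setminus\{2,i\})>\max\{f(0\mid T\setminus\{1\}),\,f(0\mid T\setminus\{2\})\}$ for all $i\in T\setminus\{2\}$;
\item $f(i\mid X)\le m_i+\rho$ for all $1\le i\le J$ and all $X\subseteq U\setminus\{i\}$ with $|T\setminus X|\le2J$;
\item $\rho<m_0$ and $m_0+\rho<\min\{m_1,m_2\}$.
\end{enumerate}
If $J<k$, suppose also that $\Lambda:=J\cdot\min_{i\in T}m_i-m_0$ is positive. Then $T$ is induced by a sequential contract that pays only the agents in $U$, and whose thresholds satisfy
\[
p_0\ge m_0,\qquad p_1=m_1,\qquad p_2=m_1+m_2-m_0,\qquad
p_j=\begin{cases}m_2+\dots+m_j-m_0&\text{if }3\le j\le J,\\ \Lambda&\text{if }j>J.\end{cases}
\]
\end{lemma}

Condition (i) lets the understudy tell one absence from two. If $f$ is strictly submodular, it holds once agents $1$ and $2$ are named so that $f(0\mid T\setminus\{2\})\ge f(0\mid T\setminus\{1\})$. Conditions (ii) and (iii) say that the understudy is useful but less productive than agents $1$ and $2$, by margins that exceed the local variation of the marginals.

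\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
The agents of $U$ move in the order $k,k-1,\dots,0$. Set $p_0=\min_{i\in T\setminus\{2\}}f(0\mid T\setminus\{2,i\})$, and set the other thresholds as stated. Submodularity gives $p_0\ge m_0$, and all thresholds are positive. Since $f(T)=f(U)-m_0$, submodularity also gives
\begin{equation}\label{eq:loss}
f(T)-f(U\setminus X)\ \ge\ m(X)-m_0\qquad\text{for all }X\subseteq T.
\end{equation}
We describe a history by the set $R$ of members of $T$ who have shirked so far. The \emph{outcome} of a history is the final set of workers.

\medskip\noindent\textbf{Agent $0$.}
By (i) and submodularity, he shirks if $R$ is $\emptyset$, $\{1\}$, or $\{2\}$, and he works if $R\supsetneq\{2\}$.

\medskip\noindent\textbf{Agent $1$.}
If $R=\emptyset$, agent $0$ shirks whatever agent $1$ does. The gain is $f(1\mid T\setminus\{1\})\ge m_1$, so agent $1$ works and the outcome is $T$.

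If $R=\{2\}$, working leads to $T\setminus\{2\}$ and shirking leads to $U\setminus\{1,2\}$. The gain is
\[
f(1\mid T\setminus\{1,2\})-f(0\mid T\setminus\{1,2\})\le m_1+\rho-m_0<m_1.
\]
So he shirks, and the outcome is $U\setminus\{1,2\}$.

If $R\supsetneq\{2\}$, agent $0$ works whatever agent $1$ does. The gain is $f(1\mid U\setminus(R\cup\{1\}))\ge m_1$, so agent $1$ works and the outcome is $U\setminus R$.

\medskip\noindent\textbf{Agents $2,\dots,J$.}
Let $L_j=\{2,\dots,j\}$. We show by induction on $j$ that, when agent $j$ is about to move, the outcome is
\begin{equation}\label{eq:outcome}
\begin{cases}
T&\text{if }R=\emptyset,\\
U\setminus(R\cup L_j)&\text{if }1\le|R|\le2J-j+1.
\end{cases}
\end{equation}

Let $j=2$. If $R=\emptyset$, the gain is $f(T)-f(U\setminus\{1,2\})$. This is at least $p_2$ by~\eqref{eq:loss}, so agent $2$ works. If $1\le|R|\le2J-1$, shirking leads to $U\setminus(R\cup\{2\})$, while working leads to some subset of $U\setminus R$. By monotonicity, (ii), and (iii), the gain is at most
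\[
f(2\mid U\setminus(R\cup\{2\}))\le m_2+\rho<p_2.
\]
So he shirks, as required.

Now let $3\le j\le J$. If $R=\emptyset$, the induction hypothesis shows that working leads to $T$ and shirking leads to $U\setminus L_j$. The gain is at least $p_j$ by~\eqref{eq:loss}, so agent $j$ works. If $1\le|R|\le2J-j+1$, the induction hypothesis applies to both $R$ and $R\cup\{j\}$. Working leads to $U\setminus(R\cup L_{j-1})$, and shirking leads to $U\setminus(R\cup L_j)$. As $|R\cup L_j|\le2J$, the gain is
\[
f(j\mid U\setminus(R\cup L_j))\le m_j+\rho<m_j+m_2-m_0\le p_j.
\]
So he shirks. This proves~\eqref{eq:outcome}.

\medskip\noindent\textbf{Agents $j>J$.}
We continue the induction for the case $R=\emptyset$ only. Working leads to $T$. Suppose that agent $j$ shirks, and let $R'\ni j$ be the set of agents of $T$ who have shirked by the time agent $J$ moves. If $|R'|\le J$, the outcome is $U\setminus(R'\cup L_J)$ by~\eqref{eq:outcome}. If $|R'|>J$, the outcome is a subset of $U\setminus R'$. In both cases it misses at least $J$ members of $T$. By~\eqref{eq:loss} and monotonicity, the gain of agent $j$ is at least $\Lambda$, and he works.

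Thus the outcome of the empty history is $T$.
\end{proof}

\subsection{Nearly Additive Rewards}

With equal weights, as in the example, the shares form a harmonic sum. To avoid this logarithmic loss, we let the weights grow along the cascade. Define
\begin{equation}\label{eq:weights}
a_0=1,\qquad a_1=2,\qquad a_j=j\quad\text{for }j\ge2.
\end{equation}
Substituting $a$ for $m$ in the thresholds of Lemma~\ref{lem:cascade}, with $J=k$, gives the numbers
\[
q_0=1,\qquad q_1=2,\qquad q_2=3,\qquad q_j=\frac{j(j+1)}2-2\quad\text{for }j\ge3.
\]
The first four ratios $a_j^2/q_j$ are $1,2,\frac43,\frac94$, and their sum is less than $7$. For $j\ge4$ we have $q_j\ge j^2/2$, so the ratio is at most $2$. Hence
\begin{equation}\label{eq:sum}
\sum_{j=0}^{k}\frac{a_j^2}{q_j}<2k+1\qquad\text{for all }k\ge3.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $A=\{0,\dots,n-1\}$, with the weights~\eqref{eq:weights} and costs $c_j=a_j^2/(4n-2)$. For the additive function $a$,
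\[
g(S)=\Big(1-\frac{a(S)}{4n-2}\Big)a(S)\le n-\frac12.
\]
All marginals of $a$ are positive, so each $g(S)$ is continuous in the reward function near $a$. Thus $\optsim<n$ for all $f$ close enough to $a$.

Let such an $f$ be strictly submodular. We apply Lemma~\ref{lem:cascade} with $U=A$, $J=k=n-1$, and $\rho=1/2$. Agents $1$ and $2$ have the same weight and the same cost, so we may name them so that (i) holds. Conditions (ii) and (iii) hold for $f$ close to $a$. The total share is at most $c_0/m_0+\sum_{j\ge1}c_j/p_j$. As $f\to a$, this bound tends to $\sum_jc_j/q_j$, which is less than $1/2$ by~\eqref{eq:sum}. Moreover, $f(T)$ tends to $a(T)=1+n(n-1)/2$. So for $f$ close enough to $a$, the utility exceeds $n(n-1)/4>\frac{n-1}{4}\cdot\optsim$.

Finally, for small $\varepsilon>0$, the functions
\[
a(S)-\varepsilon\binom{|S|}{2}\qquad\text{and}\qquad\frac1\varepsilon\Big(1-\prod_{i\in S}(1-\varepsilon a_i)\Big)
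\]
are monotone and strictly submodular, and both tend to $a$ as $\varepsilon\to0$. The second is a scaled OR technology. The first is OXS: use slots $1,\dots,n$, and give the edge between agent $i$ and slot $s$ the weight $a_i-\varepsilon(s-1)$.
\end{proof}

\subsection{Large Markets}

In a large market we run the cascade among $o(N)$ agents of the most cost-effective type. They are few enough that the marginals barely change. They are also numerous enough that everyone else can be motivated with a negligible total share.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By compactness, all marginals in the $N$-th market are $\Theta(1/N)$. The condition on the second derivatives makes $f$ strictly submodular. Let $t(i)$ denote the type of agent $i$, and put $J=\lfloor N/\sqrt{\ln N}\rfloor$. We use the following consequence of the mean value theorem and the continuity of the gradient. Uniformly over sets $X$ with $x(X)$ within $o(1)$ of a fixed point $x$, and over agents $i\notin X$,
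\begin{equation}\label{eq:marginal}
N\cdot f(i\mid X)=\partial_{t(i)}\Phi(x)+o(1).
\end{equation}

\medskip\noindent\textbf{Simultaneous contracts.}
Every worker requires a share of $\Omega(1/\ln N)$. A team $S$ with $g(S)\ge0$ therefore has $O(\ln N)$ members, and reward $O(\ln N/N)$.

\medskip\noindent\textbf{Lower bound on $\optseq$.}
Fix an interior point $x$ at which the partial derivatives are not all equal. Let $U$ contain $\lfloor x_tN\rfloor$ agents of each type $t$. Choose agent $0$ from a type that minimizes $\partial_t\Phi(x)$, and choose agents $1$ and $2$ from one type that maximizes it. Choose agents $3,\dots,J$ from a type $\tau$ that attains $\mu(x)$. This is possible for large $N$, since $J=o(N)$. Number the remaining agents of $U$ arbitrarily.

Condition (i) of Lemma~\ref{lem:cascade} holds by strict submodularity, because agents $1$ and $2$ have the same type. By~\eqref{eq:marginal}, condition (ii) holds with some $\rho=o(1/N)$, and then (iii) holds for large $N$. Also, $\Lambda=\Omega(J/N)$. So the lemma induces a team $T$ with $f(T)\to\Phi(x)$.

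Agents $0$, $1$, and $2$ receive shares of $O(1/\ln N)$. For $3\le j\le J$, the inequality $m_2>m_0$ gives $p_j\ge(j-2)(\partial_\tau\Phi(x)-o(1))/N$. These agents together receive at most
\[
\frac{\mu(x)+o(1)}{\ln N}\sum_{j=3}^{J}\frac1{j-2}=\mu(x)+o(1).
\]
Each of the at most $dN$ remaining agents receives $O(1/(J\ln N))$, for a total of $O(1/\sqrt{\ln N})$. Hence $\liminf_N\optseq\ge\Phi(x)(1-\mu(x))$. The points at which the partial derivatives are not all equal form a dense, relatively open subset of the cube, so the interior ones are also dense. The lower bound follows by continuity.

\medskip\noindent\textbf{Upper bound on $\optseq$.}
In each market take a contract with utility at least $\optseq-1/N$, and let $S$ be its team. Pass to a subsequence along which $\optseq$ tends to its upper limit and $x(S)$ tends to some point $x$. If $x=0$, the upper limit is at most $0=\Phi(0)(1-\mu(0))$, and we are done. Otherwise $|S|\ge J$ for large $N$.

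Number the last $J$ members of $S$ as $1,\dots,J$, starting from the last mover. Let $D_j=f(S)-f(S\setminus\{1,\dots,j\})$. Proposition~\ref{prop:basic}(b) gives $\alpha_j\ge c_j/D_j$. The difference $D_j-D_{j-1}$ is a marginal of agent $j$, so by~\eqref{eq:marginal},
\[
c_j\ge\frac{\mu(x)-o(1)}{\ln N}\,(D_j-D_{j-1}).
\]
For $j\ge2$ let $u_j=(D_j-D_{j-1})/D_{j-1}$, and note that $u_j=O(1/j)$. Since $\frac{u}{1+u}\ge u-u^2\ge\ln(1+u)-u^2$ for $u\ge0$,
\[
\sum_{j=2}^J\frac{D_j-D_{j-1}}{D_j}=\sum_{j=2}^J\frac{u_j}{1+u_j}\ge\ln\frac{D_J}{D_1}-O(1)\ge\ln J-O(1)=(1-o(1))\ln N.
\]
The total share is therefore at least $\mu(x)-o(1)$, and the utility is at most $\Phi(x)(1-\mu(x))+o(1)$.
\end{proof}

\section{Inapproximability Results for Submodular and OXS}\label{sec:hard}

We now show that it is hard to tell whether an instance admits a profitable cascade.

\begin{theorem}\label{thm:queries}
There is a constant $\kappa>0$ for which the following holds. In each of the cases below, a randomized algorithm that returns a $\beta$-estimate with probability at least $2/3$ on every instance must make $2^{\Omega(n)}$ value and demand queries.
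\begin{enumerate}
\item The reward function is submodular, and $\beta=n/13$.
\item The reward function is OXS, all costs are equal, and $\beta=\kappa n/\ln n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:np}
Computing an $(n/13)$-estimate is NP-hard when the reward function is promised to be submodular and is given by a circuit.
\end{theorem}

Section~\ref{sec:decoys} provides two families of functions that admit no cascade. Sections~\ref{sec:submodular-instance} and~\ref{sec:oxs-instance} hide a cascade in a member of each family. Section~\ref{sec:together} completes the proofs.

\subsection{Reward Functions Without Cascades}\label{sec:decoys}

Both lemmas in this section allow any order and any number of understudies.

\begin{lemma}\label{lem:budget}
Let $f(S)=\min\{a(S),B\}$, where $B$ and all $a_i$ are positive integers. Under every sequential contract, the gain of agent $i$ is at most $a_i$ at every history.
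\end{lemma}

\begin{proof}
At each stage of the game, the final reward is a function $V(w)$ of the total weight $w$ of the agents who have worked so far. After the last move, $V(w)=\min\{w,B\}$. If $V$ is the function just after the move of agent $i$, then the function just before it is
\[
V'(w)=\begin{cases}V(w+a_i)&\text{if }V(w+a_i)-V(w)\ge p_i,\\ V(w)&\text{otherwise.}\end{cases}
\]
We use this recursion for all integers $w\ge0$. All these functions take integer values that are at most $B$. We claim that each of them satisfies
\begin{equation}\label{eq:invariant}
V(w)<B\quad\Longrightarrow\quad V(w+1)=V(w)+1.
\end{equation}
This property implies $V(w+1)\le V(w)+1$ for every $w$, and hence the lemma.

The property holds after the last move. Suppose that it holds for $V$, and let $V'(w)<B$.

\noindent\textbf{Case 1: agent $i$ works at $w$.}
Since $p_i>0$, we have $V(w)<V(w+a_i)=V'(w)<B$. By~\eqref{eq:invariant}, both $V(w)$ and $V(w+a_i)$ increase by $1$ when $w$ does. The gain is unchanged, so $i$ works at $w+1$, and $V'(w+1)=V'(w)+1$.

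\noindent\textbf{Case 2: agent $i$ shirks at $w$.}
Then $V(w)=V'(w)<B$, so $V(w+1)=V(w)+1$. Also, $V(w+1+a_i)\le V(w+a_i)+1$. The gain does not increase, so $i$ shirks at $w+1$, and again $V'(w+1)=V'(w)+1$.
\end{proof}

\begin{lemma}\label{lem:symmetric}
Let $f(S)=\varphi(|S|)$, with $\varphi$ non-decreasing and concave. Then $\optseq=\optsim$ for all costs. If the positive increments of $\varphi$ are strictly decreasing, then no pure subgame-perfect equilibrium of any sequential contract gives the principal more than $\optsim$.
\end{lemma}

\begin{proof}
Fix a contract and the equilibrium in question. For a history $H$, let $|H|$ be the number of workers so far, and let $\nu(H)$ be the final number of workers when play continues from $H$. We show by backward induction that, for histories $H$ and $K$ at the same stage,
\begin{equation}\label{eq:lipschitz}
|K|\le|H|+1\quad\Longrightarrow\quad\nu(K)\le\nu(H)+1.
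\end{equation}
This is trivial after the last move. Suppose that agent $i$ moves at $H$ and $K$. Let $H^0$ and $H^1$ extend $H$ by shirking and by working, respectively, and define $K^0$ and $K^1$ in the same way. An agent works only if his gain is positive, so $\nu(H)\ge\nu(H^0)$.

If $i$ shirks at $K$, then $\nu(K)=\nu(K^0)\le\nu(H^0)+1\le\nu(H)+1$. If he works at both histories, then $\nu(K)=\nu(K^1)\le\nu(H^1)+1=\nu(H)+1$. So suppose that he works at $K$ and shirks at $H$, and that $\nu(K^1)\ge s+2$, where $s=\nu(H^0)$. The induction hypothesis gives
\[
\nu(K^1)\le\nu(K^0)+1\le s+2\qquad\text{and}\qquad\nu(K^1)\le\nu(H^1)+1\le s+2.
\]
All these inequalities must be tight. The two decisions of agent $i$ then imply
\[
\varphi(s+2)-\varphi(s+1)\ \ge\ p_i\ \ge\ \varphi(s+1)-\varphi(s).
\]
If indifferent agents work, the second inequality is strict, which contradicts concavity. If the positive increments are strictly decreasing, we have a contradiction regardless of ties, as $p_i>0$. This proves~\eqref{eq:lipschitz}.

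Let $S$ be the set of workers on the path. By~\eqref{eq:lipschitz}, a deviation by $i\in S$ leaves at least $|S|-1$ workers. So $p_i\le f(i\mid S\setminus\{i\})$, and the utility is at most $g(S)$. Proposition~\ref{prop:basic}(a) gives the reverse inequality $\optseq\ge\optsim$.
\end{proof}

\subsection{Distribution Over Submodular Reward Functions}\label{sec:submodular-instance}

Let $n\ge40$ and $r=\lfloor(n-1)/3\rfloor$, so that $r/4>n/13$. Agents $0,\dots,r$ have the weights~\eqref{eq:weights}. The remaining agents form a \emph{pool} $P$ of size at least $2r$, and each of them has weight $r$. Every agent $i$ has cost $c_i=a_i^2/(12r)$.

For a set $Z\subseteq P$ of size $r$, let $U_Z=\{0,\dots,r\}\cup Z$. The number $B=a(U_Z)$ does not depend on $Z$. Define
\[
f_0(S)=\min\{a(S),B\},\qquad f_Z(S)=\min\Big\{a(S)-\tfrac14\big(2-|U_Z\setminus S|\big)^+,\ B\Big\}.
\]
The first argument of the minimum in $f_Z$ is an additive function minus a convex function of $|S\cap U_Z|$. It is therefore submodular, and its marginals are at least $3/4$. Truncating a monotone submodular function preserves both properties. So $f_Z$ is a submodular reward function, and $f_Z\le f_0$.

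\begin{claim}\label{cl:values}
For $f_0$ we have $\optseq\le3r$. For every $f_Z$, a contract that pays only agents in $U_Z$ has utility at least $3r^2/4$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:budget}, under $f_0$ each worker $i$ has a share of at least $c_i/a_i=a_i/(12r)$. A contract with team $S$ and positive utility thus earns at most $(1-a(S)/(12r))\,a(S)\le3r$.

For $f_Z$, number the agents of $Z$ as $r+1,\dots,2r$. We apply Lemma~\ref{lem:cascade} with $U=U_Z$, $J=k=2r$, and $\rho=1/4$. The truncation has no effect on subsets of $U$. So $m_i=a_i-1/4$, and conditions (ii) and (iii) hold. In condition (i), the left side is $1$ and the right side is $3/4$.

Since $m_0=\frac34a_0$ and $m_i\ge\frac34a_i$ for all $i$, we have $p_j\ge\frac34q_j$ for $j\le r$. For $j>r$ we have $p_j\ge\frac34q_r\ge\frac34\cdot\frac{r^2}2$. By~\eqref{eq:sum}, the total share is at most
\[
\frac1{12r}\cdot\frac43\cdot\big((2r+1)+2r\big)=\frac{4r+1}{9r}\le\frac12.
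\]
The reward is $f_Z(T)=1+\frac{r(r+1)}2+r^2-\frac14\ge\frac32r^2$, and the claim follows.
\end{proof}

\begin{claim}\label{cl:hidden}
If $f_Z(S)\ne f_0(S)$, then $|Z\setminus S|\le1$ and $|(S\cap P)\setminus Z|\le1$. Consequently, for fixed $S$ and uniformly random $Z$, we have $\Pr[f_Z(S)\ne f_0(S)]\le n^22^{-r}$.
\end{claim}

\begin{proof}
If the values differ, then $|U_Z\setminus S|\le1$ and $a(S)-\frac12<B$. By integrality, $a(S)\le B=a(U_Z)$. Hence $a(S\setminus U_Z)\le a(U_Z\setminus S)\le r$, and $S$ contains at most one pool agent outside $Z$. Thus $Z$ arises from $S\cap P$ by at most one deletion and at most one insertion. This leaves at most $n^2$ of the $\binom{|P|}{r}\ge2^r$ possible sets $Z$.
\end{proof}

\subsection{Distribution Over OXS Reward Functions}\label{sec:oxs-instance}

In the previous construction the differences in productivity were visible, and the substitution needed by the understudy was hidden. Here it is the other way around.

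Let $J=\lfloor n/20\rfloor$ and $M=10J+2$, and let every agent have cost $c=1/(10\ln n)$. There are $M$ slots, and slot $s$ has an edge of weight $w_s=1-s/(10M)$ to every agent. The resulting OXS function is
\[
h_0(S)=w_1+\dots+w_{\ell(S)},\qquad\text{where }\ell(S)=\min\{|S|,M\}.
\]
For $Z\subseteq A$ of size $10J$, let $h_Z$ be the OXS function obtained by subtracting $1/2$ from every edge between an agent in $Z$ and a slot $s>7J$.

All weights remain positive, and each agent's weights decrease with $s$. So an optimal matching for $S$ uses the first $\ell(S)$ slots, and fills as many of the slots beyond $7J$ as possible with agents outside $Z$. That is,
\begin{equation}\label{eq:oxs}
h_Z(S)=h_0(S)-\tfrac12\big(\ell(S)-7J-|S\setminus Z|\big)^+.
\end{equation}

\begin{claim}\label{cl:oxs}
For $h_0$ we have $\optseq=O(\ln n)$, and for every $h_Z$ we have $\optseq=\Omega(n)$. For fixed $S$ and uniformly random $Z$, we have $\Pr[h_Z(S)\ne h_0(S)]\le2^{-\Omega(n)}$.
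\end{claim}

\begin{proof}
The function $h_0$ satisfies both hypotheses of Lemma~\ref{lem:symmetric}, and its marginals are at most $1$. So $\optseq=\optsim\le\max_{s\ge0}(1-cs)s=1/(4c)$.

For $h_Z$, let $U$ consist of $Z$ and two other agents, so that $|U|=M$. Name these two agents $1$ and $2$, and give the agents of $Z$ the remaining names $0,3,4,\dots,M-1$. For $X\subseteq U$, equation~\eqref{eq:oxs} reads $h_Z(X)=h_0(X)-\frac12(|X\cap Z|-7J)^+$. If $|T\setminus X|\le2J$, then $|X\cap Z|\ge8J-1\ge7J$. For such $X$ and $i\in U\setminus X$, therefore,
\[
h_Z(i\mid X)=\begin{cases}w_{|X|+1}&\text{if }i\in\{1,2\},\\ w_{|X|+1}-\frac12&\text{if }i\in Z.\end{cases}
\]
In particular, $m_1=m_2=9/10$ and $m_i=2/5$ for $i\in Z$. Condition (i) of Lemma~\ref{lem:cascade} holds because $w_s$ is strictly decreasing. Conditions (ii) and (iii) hold with $\rho=1/10$.

The lemma gives $p_0,p_1,p_2\ge\frac25$, as well as $p_j\ge\frac25(j-1)$ for $3\le j\le J$, and $\Lambda=\frac25(J-1)$. For large $n$, the total share is at most
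\[
\frac52\,c\,\Big(3+\ln J+\frac{M}{J-1}\Big)\le\frac12.
\]
The reward is at least $\frac25(M-1)\ge4J$, so the utility is at least $2J$.

Finally, fix $S$ and a subset $S'\subseteq S$ of size $\ell(S)$. If $h_Z(S)\ne h_0(S)$, then $|S'\setminus Z|\le|S\setminus Z|<|S'|-7J$, and hence $|S'\cap Z|>7J$. The variable $|S'\cap Z|$ is hypergeometric, with at most $M$ draws and mean at most $M/2=5J+1$. By the inequality of \citet{Hoeffding63}, such a variable exceeds its mean by $y>0$ or more with probability at most $\exp(-2y^2/M)$. Taking $y=2J-1$ completes the proof.
\end{proof}

\subsection{Putting It All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Consider the submodular case, and an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $f_0$. Let $\mathcal S$ consist of the sets that it submits in value queries or receives from demand queries. By Claim~\ref{cl:hidden}, for uniformly random $Z$ the functions $f_Z$ and $f_0$ agree on all of $\mathcal S$, except with probability at most $Qn^22^{-r}$.

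Suppose that they agree on $\mathcal S$. Then every value query of the run has the same answer under $f_Z$. Let $D$ be the answer to a demand query under $f_0$. Since $f_Z\le f_0$ and $f_Z(D)=f_0(D)$, the set $D$ is also a maximizer under $f_Z$. Moreover, every maximizer under $f_Z$ is a maximizer under $f_0$. So the answer is again $D$, and the two runs are identical.

By Claim~\ref{cl:values} and $r/4>n/13$, a correct estimate is at most $3r$ for $f_0$, and exceeds $3r$ for every $f_Z$. The probability of an output above $3r$ must thus be at most $1/3$ in the first case, and at least $2/3$ in the second. It follows that $Qn^22^{-r}\ge1/3$, that is, $Q=2^{\Omega(n)}$.

The OXS case follows by the same argument from $h_Z\le h_0$ and Claim~\ref{cl:oxs}, for a sufficiently small constant $\kappa$.
\end{proof}

For NP-hardness, we hide one cascade for each satisfying assignment of a formula.

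\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take a Boolean formula with $v\ge4$ variables. We use the agents and costs of Section~\ref{sec:submodular-instance}, with $r=4v$ and $n=3r+1$. Divide the pool into $2v$ blocks of four agents, one block for each literal. For an assignment $\sigma$, let $Z_\sigma$ be the union of the blocks of its true literals. Let $f$ be the pointwise minimum of $f_0$ and the functions $f_{Z_\sigma}$ over all satisfying assignments $\sigma$.

Call $\sigma$ \emph{active} at $S$ if $f_{Z_\sigma}(S)\ne f_0(S)$. By Claim~\ref{cl:hidden}, the true literals of an active assignment are exactly those whose blocks have at least three members in $S$. So each $S$ has at most one candidate assignment, and $f(S)$ can be computed in polynomial time.

Next, suppose that $\sigma$ and $\sigma'$ are each active at one of the four sets $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. By Claim~\ref{cl:hidden}, $Z_\sigma$ and $Z_{\sigma'}$ differ in at most $2+2+2=6$ agents. Distinct assignments give sets that differ in at least $8$ agents, so $\sigma=\sigma'$. On any four such sets, $f$ therefore coincides with a single monotone submodular function. Hence $f$ is monotone and submodular.

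If the formula is unsatisfiable, then $f=f_0$ and $\optseq\le3r$. If $\sigma$ satisfies it, then $f=f_{Z_\sigma}$ on all subsets of $U_{Z_\sigma}$, because no other assignment is active there. The contract from Claim~\ref{cl:values} then gives $\optseq\ge3r^2/4$. Since $r/4>n/13$, an $(n/13)$-estimate distinguishes the two cases.
\end{proof}

\end{document}
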